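# On the Teaching Dimension of Linear Sets With Four Periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Simon and Zilles showed that the cofinite linear subsets of $\mathbb N_0$ with constant $0$ and at most $k$ periods have finite teaching dimension for $k\le 3$ and infinite teaching dimension for $k\ge 5$. They left $k=4$ open. We prove that the teaching dimension is finite in this case: it lies between $7$ and $474$. The proof rests on a structural property of numerical semigroups with four generators. Such a semigroup can have arbitrarily many maximal gaps, but a fixed number of them dominate all gaps up to half the largest generator. We also study linear sets of higher dimension whose periods span a prescribed cone. Their recursive teaching dimension is always finite, and its worst-case value for $k$ periods is $k^2/4+O(k)$.

## 1 Introduction

A *linear set* arises from a vector of nonnegative integers, its *constant*, by repeatedly adding vectors from a finite list of *periods*. Finite unions of linear sets describe the letter counts of context-free languages [8]. In dimension one, the cofinite linear sets with constant $0$ are the *numerical semigroups* [10].

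Gao, Simon and Zilles [4] asked how many labelled examples a teacher needs in order to single out a linear set. They used the *teaching dimension* (TD) [5, 13] and the *recursive teaching dimension* (RTD) [14]. For the class $\text{CF–LINSET}_k$ of numerical semigroups with at most $k$ generators, their Theorem 14 gives the TD as $0,3,5$ for $k=1,2,3$ and as $\infty$ for $k\ge5$. It leaves $k=4$ open. Subsequent work with Ries [3] treats linear sets in the more permissive model of preference-based teaching. We know of no work that decides the case $k=4$.

The difficulty lies in the negative examples. The generators exclude every competitor other than the supersets of the target, and the *pseudo-Frobenius numbers* exclude the supersets. With three generators there are at most two pseudo-Frobenius numbers. With four there can be arbitrarily many, by an example of Backelin (see [2], and [1] for recent work on their number). Adjoining a single missing element may, however, cost a fifth generator, so this example does not settle $k=4$.

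Our main result is
$$7\le \mathrm{TD}(\text{CF–LINSET}_4)\le 474 .$$
Hence $\mathrm{TD}(\text{CF–LINSET}_k)$ is finite exactly when $k\le4$. We have not optimised the upper bound.

Three ingredients of the proof come from earlier work. We describe pseudo-Frobenius numbers by Moscariello's row-factorisation matrices [7]. We use the connection between the Frobenius number and lattice coverings, due to Kannan [6]. We also use sequences of empty lattice parallelograms, which occur in the work of Scarf [11, 12] and of Peeva and Sturmfels [9]. Everything needed about these objects is proved below.

Our second result concerns higher dimensions, where the RTD is infinite already for two periods in the plane [4, Proposition 21]. We show that it becomes finite, in every dimension and for every number of periods, once the cone spanned by the periods is fixed. For simplicial cones we determine it up to the number of extreme rays.

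## 2 Preliminaries

We write $\mathbb N_0$ for the nonnegative integers and $[r]$ for $\{1,\dots,r\}$. Inequalities between vectors are meant coordinatewise.

### 2.1 Linear Sets

For finite $P\subset\mathbb N_0^m$, let $\langle P\rangle$ be the set of nonnegative integer combinations of $P$. An *atom* of a submonoid $S$ of $\mathbb N_0^m$ is a nonzero element that is not a sum of two nonzero elements of $S$. The atoms generate $S$ and belong to every generating set. For $m=1$, the set $\langle P\rangle$ is cofinite iff $\gcd(P)=1$ [10]. As in [4],

- $\mathrm{LINSET}_k$ consists of the sets $\langle P\rangle$, where $P$ is a nonempty set of at most $k$ positive integers;
- $\text{CF–LINSET}_k$ consists of the cofinite members of $\mathrm{LINSET}_k$.

### 2.2 Teaching Dimension and Recursive Teaching Dimension

A *sample* $T$ consists of a set $T^+$ of positive examples and a set $T^-$ of negative examples. A set $L$ is *consistent* with $T$ if it contains $T^+$ and avoids $T^-$.

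**Definition 1** ([5, 13]). A sample is a *teaching set* for $L\in\mathcal L$ if $L$ is the only member of $\mathcal L$ consistent with it. The least size of such a sample is $\mathrm{TD}(L,\mathcal L)$, and $\mathrm{TD}(\mathcal L)=\sup_{L\in\mathcal L}\mathrm{TD}(L,\mathcal L)$.

**Definition 2** ([14, 3]). A *teaching sequence* for $\mathcal L$ is a partition of $\mathcal L$ into a finite or infinite sequence of layers $\mathcal F_0,\mathcal F_1,\dots$. Its *order* is the supremum of $\mathrm{TD}(L,\bigcup_{j\ge i}\mathcal F_j)$ over all $i$ and all $L\in\mathcal F_i$. The least possible order is $\mathrm{RTD}(\mathcal L)$.

In [4], all members of a layer must have the same teaching dimension. This gives the same RTD, since a layer can be split by repeatedly removing its members of largest teaching dimension.

## 3 Linear Subsets of $\mathbb N_0$ With Four Periods

Let $S\subseteq\mathbb N_0$ be a cofinite linear set with constant $0$. A *gap* is an element of $\mathbb N_0\setminus S$. We say that an integer $f$ *dominates* $g$ if $f-g\in S$. In that case, every submonoid containing $S$ and $g$ also contains $f$.

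A gap $f$ is a *pseudo-Frobenius number* if $f+s\in S$ for all nonzero $s\in S$. Let $\mathrm{PF}$ be the set of these numbers. Since there are finitely many gaps, each gap is dominated by a member of $\mathrm{PF}$.

**Proposition 3** ([2]). *If $S$ has at most three atoms, then $|\mathrm{PF}|\le2$.*

From here through Theorem 9, $S$ has exactly four atoms $n_1,\dots,n_4$. The largest atom is $x=n_1$, and the largest gap is $F$. The *weight* of $z\in\mathbb R^4$ is $\mathrm{wt}(z)=\sum_i z_in_i$. An integer vector whose weight is a gap must have a negative coordinate.

For $f\in\mathrm{PF}$ and $i\in[4]$, the number $f+n_i$ is a sum of atoms. None of these is $n_i$, because $f\notin S$. We can therefore fix vectors $r_i=r_i(f)\in\mathbb Z^4$ with
$$\mathrm{wt}(r_i)=f,\qquad r_{ii}=-1,\qquad r_{ij}\ge0\quad(j\ne i).$$
They are the rows of a row-factorisation matrix of $f$ [7]. The rows of a second number $f'$ are written $r_i'$.

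We begin by comparing two such matrices.

**Lemma 4.** *Let $f,f'\in\mathrm{PF}$ be distinct, and let $d=r_i'-r_i$.*

(I) *We have $d_i=0$, and $d$ has both a positive and a negative coordinate.*

(II) *If $d_j$ is the only negative coordinate of $d$ and $d_h>0$, then $r_{hj}<r_{ij}$.*

**Proof.** *Assertion (I).* Clearly $d_i=0$. If $d\ge0$, then $f'-f$ is a nonzero element of $S$, which gives $f'\in S$. The case $d\le 0$ is symmetric.

*Assertion (II).* The vector $r_h+d$ has weight $f'$, and all its coordinates other than the $j$th are nonnegative. Hence $r_{hj}+d_j<0$, so $r_{hj}<r_{ij}-r'_{ij}\le r_{ij}$. ∎

For $l\in[4]$ and each of the six orderings $(i,j,h)$ of $[4]\setminus\{l\}$, put
$$C_l(i,j,h)=\{f\in\mathrm{PF}:\ r_{ij}\le r_{hj}\ \text{ and }\ r_{ih}\le\max(r_{jh},r_{lh})\}.$$
Call $f\in\mathrm{PF}$ *$l$-exceptional* if it lies in none of these six sets.

**Lemma 5.** *Fix $l\in[4]$.*

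(I) *Distinct $f,f'\in C_l(i,j,h)$ have $r_{il}\ne r'_{il}$. If $r'_{il}<r_{il}$, then $r'_i-r_i$ is nonnegative outside coordinate $l$.*

(II) *At most two numbers are $l$-exceptional.*

**Proof.** *Assertion (I).* Let $d=r_i'-r_i$. By Lemma 4(I), it is enough to show that $d_jd_h\ge0$. Suppose otherwise. After exchanging $f$ and $f'$ if necessary, $d_j<0<d_h$.

If $d_l\ge0$, Lemma 4(II) gives $r_{hj}<r_{ij}$, contradicting $f\in C_l(i,j,h)$. If $d_l<0$, then $-d$ is negative only at $h$ and is positive at $j$ and $l$. Lemma 4(II) then gives $\max(r'_{jh},r'_{lh})<r'_{ih}$, contradicting $f'\in C_l(i,j,h)$.

*Assertion (II).* Let $I=[4]\setminus\{l\}$. For an ordering $(i,j,h)$ of $I$, say that row $i$ *wins* column $j$ if $r_{ij}>r_{hj}$. Say that a row *leads* a column if its entry there exceeds the three other entries of that column. For rows and columns in $I$, leading implies winning.

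Let $f$ be $l$-exceptional. Then for every ordering $(i,j,h)$, row $i$ wins $j$ or leads $h$. So every row in $I$ wins a column, while no column is won twice. Thus row $i$ wins exactly one column $\pi(i)$, and $\pi$ is a 3-cycle on $I$. Taking $h=\pi(i)$ shows that row $i$ leads $\pi(i)$.

There are two 3-cycles, so it remains to exclude distinct $l$-exceptional numbers $f,f'$ with the same $\pi$. Put $d=r'_l-r_l$. By Lemma 4(I), after exchanging $f$ and $f'$ if necessary, $d$ has exactly one negative coordinate $d_j$.

If $d$ has two positive coordinates, then row $l$ of $f$ leads column $j$ by Lemma 4(II). But that column is led by row $\pi^{-1}(j)$.

If $d$ has just one positive coordinate $d_h$, then Lemma 4(II), applied to $d$ and to $-d$, gives $r_{hj}<r_{lj}$ and $r'_{jh}<r'_{lh}$. Hence $\pi(h)\ne j$ and $\pi(j)\ne h$, which is impossible for a 3-cycle. ∎

Lemma 5 will handle the pseudo-Frobenius numbers of size comparable to $x$ or to $F$. For the sizes in between we need a geometric argument. Call $f\in\mathrm{PF}$ *low* if $f+2x\le F/3$. Let $V$ be the real span of all differences $r_i(f)-r_j(f)$ with $f$ low, and let $\Gamma=V\cap\mathbb Z^4$. The weight vanishes on $V$.

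**Lemma 6.** *If a low number exists, then $\dim V=2$. The four rows of each low number are the vertices of a parallelogram, two adjacent sides of which form a basis of $\Gamma$.*

**Proof.** Let $f$ be low and $i\neq j$. Adding the $i$th and $j$th unit vectors to both $r_i$ and $r_j$ shows that $r_i-r_j$ is a difference of two nonnegative vectors of weight $f+n_i+n_j\le F/3$.

Suppose that three such differences $\lambda^a=p^a-q^a$, $a\in[3]$, are linearly independent. They then span the kernel of $\mathrm{wt}$. Choose a real vector $y\ge q^1+q^2+q^3$ of weight $F$ and an integer vector $z$ of weight $F$. Subtracting integer multiples of the $\lambda^a$ from $z$ gives an integer vector
$$y+\textstyle\sum_a t_a\lambda^a,\qquad 0\le t_a<1 .$$
This vector is nonnegative and has weight $F$, a contradiction. So $\dim V\le2$.

Among the rows of a low number, $r_i$ alone minimises coordinate $i$. All four rows are therefore vertices of their convex hull, and $\dim V=2$. Every other point of the hull has weight $f$ and all coordinates greater than $-1$, so it is not an integer point.

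By Pick's theorem, any three of the vertices span a triangle of area $1/2$ relative to $\Gamma$. Choose lattice coordinates in which one vertex is $(0,0)$ and its neighbours are $(1,0)$ and $(0,1)$. The fourth vertex has positive coordinates, and the triangle areas force it to be $(1,1)$. ∎

Divide the low numbers into three *groups*, according to which row is opposite $r_1$. We treat one nonempty group, and renumber the indices $2,3,4$ so that this row is $r_2$. For $f$ in the group, put
$$u=r_3-r_1=r_2-r_4,\qquad v=r_4-r_1=r_2-r_3 .$$
These vectors have the strict sign patterns
$$u:\ (+,-,-,+),\qquad v:\ (+,-,+,-). \tag{1}$$
Call any ordered basis $(u,v)$ of $\Gamma$ satisfying (1) a *frame*. An *anchor* of an integer $g$ at the frame $(u,v)$ is a vector $p\in\mathbb Z^4$ of weight $g$ such that
$$p_1<0,\qquad (p+u+v)_2<0,\qquad (p+u)_3<0,\qquad (p+v)_4<0. \tag{2}$$
At the frame of $f$, condition (2) says precisely that $p\le r_1(f)$. Thus *$f$ dominates $g$ iff $g$ has an anchor at the frame of $f$.* Conditions (1) and (2) are unchanged if we simultaneously exchange $u$ with $v$ and index $3$ with index $4$.

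A *step* replaces one vector $w$ of a frame by $a+w$, where $a$ is the other vector. The step is *skew* if $|a_2|\ge 2a_1|w_2|$.

**Lemma 7.** *There is a sequence of frames $B_0,\dots,B_N$, each obtained from its predecessor by a step, that contains the frames of all numbers in the group. At most one of its steps is skew.*

**Proof.** Let $(u,v)$ and $(u',v')$ be frames, with $u'=\alpha u+\beta v$ and $v'=\gamma u+\delta v$. If $\alpha\le0$, then $u'_1>0$ forces $\beta>0$, and so $u'_3>0$, contrary to (1). Hence $\alpha>0$, and likewise $\delta>0$.

Every frame has $u_1v_3-u_3v_1>0$, so $\alpha\delta-\beta\gamma=1$. It follows that $\beta\gamma\ge0$. Therefore the change-of-basis matrix or its inverse is nonnegative, and the cones spanned by any two frames are nested.

List the frames of the group by decreasing cone. By the Euclidean algorithm, a nonnegative integer matrix of determinant $1$ is a product of copies of $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$. So consecutive frames $(u,v)$, $(u',v')$ in the list are joined by steps. In each intermediate basis, the first vector lies in the cone of $u,u'$ and the second lies in the cone of $v,v'$. These bases therefore satisfy (1).

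Now consider a skew step from $\{a,w\}$ to $\{a,a+w\}$. Then $|w_2|\le|a_2|/2$. Both $z=a$ and $z=a+w$ thus satisfy
$$|a_2|\le|z_2|\le\tfrac32|a_2|\,z_1 .$$
The same holds for all their nonzero nonnegative integer combinations, hence for all vectors of later frames. A later step, retaining $a'$ and replacing $w'$, has $|a'_2|\le\frac32|a_2|a'_1\le\frac32|w'_2|a'_1$. It is not skew. ∎

Call a gap $g$ *small* if $g\le x/2$.

**Lemma 8.** *There is a set of at most $12$ low numbers such that every small gap dominated by a low number is dominated by a member of this set.*

**Proof.** We choose at most four numbers from each group. Cut the sequence of Lemma 7 at its skew step, if there is one. This leaves at most two blocks without skew steps. In each block, take the first and the last frame that belongs to a number of the group, and choose these numbers.

Suppose that a small gap $g$ has an anchor at $B_t$. It suffices to show that $g$ has anchors at all later frames of the block of $B_t$, or at all earlier ones. Assume that the first alternative fails. Then for some $s\ge t$, with $B_{s+1}$ in the block, $g$ has an anchor $p$ at $B_s$ and none at $B_{s+1}$.

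*A segment on which two coordinates are nonnegative.* By symmetry, let $B_s=(u,w)$ and $B_{s+1}=(u,D)$, where $D=u+w$. By (1) and (2):

- $p$ would be an anchor at $B_{s+1}$ if $(p+D)_4<0$;
- $p-u$ would be an anchor at $B_{s+1}$ if $p_3<0$.

So $p_3\ge0$ and $(p+D)_4\ge0$. Since $D_3>0>D_4$, coordinates $3$ and $4$ are nonnegative on the whole segment $\sigma=[p,p+D]$. Moreover, all points of $\sigma$ have weight $g$, and
$$D_1>0>D_2,\qquad (p+D)_2<0 .$$
These properties of $\sigma$ are symmetric in the indices $3$ and $4$.

*Moving backwards.* We prove by downward induction that, at each frame $(u,v)$ of the block up to $B_s$, there is an anchor $q\in p+\Gamma$ of $g$ such that $\sigma$ meets the open parallelogram
$$\{q+\alpha u+\beta v:\ 0<\alpha,\beta<1\}.$$
At $B_s$ take $q=p$, so that $\sigma$ is a diagonal.

Assume the statement at a frame $(u,v)$ that is not the first of its block. By symmetry, let its predecessor be $(u,w)$, where $v=u+w$.

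The cones are nested, so $D$ is a combination of $u$ and $v$ with positive coefficients. The endpoints of $\sigma$ lie in $p+\Gamma$, hence outside the open parallelogram. Thus $\sigma$ enters the parallelogram where $\alpha+\beta<1$ and leaves it where $\alpha+\beta>1$. It crosses the diagonal $[q+u,q+v]$ at a point
$$y=q+u+\theta w,\qquad 0<\theta<1,$$
and it meets the interiors of both triangles bounded by this diagonal. Again by (1) and (2):

- if $(q+v)_2<0$, then $q$ is an anchor at $(u,w)$;
- if $(q+u)_1<0$, then $q+u$ is an anchor at $(u,w)$.

In either case the new parallelogram contains one of the two triangles, and the induction continues.

It remains to exclude the case $(q+u)_1\ge0$ and $(q+v)_2\ge0$. Here $y_1\ge\theta w_1\ge\theta$ and $y_2\ge(1-\theta)|w_2|$. Since $(p+D)_2<0$, the point
$$y'=y+\frac{y_2}{|D_2|}\,D$$
lies on $\sigma$. It satisfies $y'_2=0$, $y'_3\ge0$, $y'_4\ge0$ and
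$$y'_1\ge\theta+(1-\theta)\frac{|w_2|D_1}{|D_2|}. \tag{3}$$
The linear form $z\mapsto 2|w_2|z_1+z_2$ is positive at $u$, because the step is not skew. It is positive at $w$, because $w_1\ge1$. Hence it is positive at $D$, which means that the fraction in (3) exceeds $1/2$. Consequently $g=\mathrm{wt}(y')\ge xy'_1>x/2$, contradicting the smallness of $g$. ∎

We can now prove the structural result.

**Theorem 9.** *Let $S$ be a numerical semigroup with four atoms, the largest of which is $x$. There is a set $E$ of at most $464$ gaps such that every gap $g\le x/2$ is dominated by a member of $E$.*

**Proof.** We form $E\subseteq\mathrm{PF}$ from four parts.

(a) Take the numbers supplied by Lemma 8. There are at most $12$.

(b) Take the $l$-exceptional numbers for all $l\in[4]$. There are at most $8$.

(c) Take all remaining $f\in\mathrm{PF}$ with $f<9x$. Each lies in some $C_1(i,j,h)$ and satisfies $r_{i1}x\le f+n_i<10x$. By Lemma 5(I), each of these six sets contains at most ten such numbers. So there are at most $60$.

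(d) Call $f\in\mathrm{PF}$ *high* if it is not low and $f\ge9x$. If no number is high, this part is empty. Otherwise let $f_0$ be the least high number, and put $\Delta=(f_0-x/2)/4$. For all $f\in\mathrm{PF}$ and $i\ne l$,
$$0\le r_{il}n_l\le F+x<3f_0+7x\le4f_0-2x=16\Delta .$$
Divide each of the $24$ sets $C_l(i,j,h)$ into $16$ cells according to the value of $\lfloor r_{il}n_l/\Delta\rfloor$. From each nonempty cell take the number with the least $r_{il}$. This gives at most $384$ numbers.

Thus $|E|\le464$. Let $g$ be a small gap, dominated by $f\in\mathrm{PF}$. If $f$ is low or $f<9x$, then parts (a)–(c) suffice.

Suppose that $f$ is high. Write $f-g=\mathrm{wt}(s)$ with $s\in\mathbb N_0^4$. Since $f-g\ge4\Delta$, some $l$ has $s_ln_l\ge\Delta$. If $f$ is $l$-exceptional, then $f\in E$. Otherwise $f$ lies in a cell of some $C_l(i,j,h)$. Let $f'$ be the number taken from that cell. Then
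$$0\le r_{il}-r'_{il}<\Delta/n_l\le s_l .$$
By Lemma 5(I), the vector $r'_i-r_i+s$ is nonnegative. Its weight is $f'-g$, so $f'$ dominates $g$. ∎

**Theorem 10.** $7\le\mathrm{TD}(\text{CF–LINSET}_4)\le474$. *Consequently, $\mathrm{TD}(\text{CF–LINSET}_k)$ is finite iff $k\le4$.*

**Proof.** *Upper bound.* Let $S\in\text{CF–LINSET}_4$. If $S$ has at most three atoms, present the atoms as positive examples and $\mathrm{PF}$ as negative examples. This is a teaching set, and its size is at most $5$ by Proposition 3.

If $S$ has four atoms, take $E$ from Theorem 9 and put
$$T^+=\{n_1,n_2,n_3,n_4\},\qquad T^-=E\cup\{n_i-n_j:\ n_i>n_j\}.$$
The differences are gaps because the $n_i$ are atoms. So $S$ is consistent with $T$, and $|T|\le4+464+6=474$. We claim:

$(*)$ *Every submonoid $S'$ of $\mathbb N_0$ consistent with $T$ has $n_1,\dots,n_4$ among its atoms.*

Indeed, $S\subseteq S'$. Suppose that $n_i=g+g'$ with $g,g'\in S'$ and $0<g\le g'$. If $g\notin S$, then $g$ is a small gap, so $S'$ meets $E$. If $g\in S$, write $g=n_j+s$ with $s\in S$. Then $n_i-n_j=g'+s$ is a positive element of $S'$. Both cases contradict consistency, which proves $(*)$.

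A member of $\text{CF–LINSET}_4$ has at most four atoms. By $(*)$, it can be consistent with $T$ only if it equals $S$.

*Lower bound.* Let $S=\langle4,13,14,15\rangle$, and let $T$ be a teaching set for $S$. The sets
$$S\cup\{9\}=\langle4,9,14,15\rangle,\quad S\cup\{10\}=\langle4,10,13,15\rangle,\quad S\cup\{11\}=\langle4,11,13,14\rangle$$
force $9,10,11\in T^-$.

Suppose that $|T^+|\le3$. Choose a nonempty $P\subseteq S\setminus\{0\}$ with $|P|\le3$ and $T^+\subseteq P\cup\{0\}$, and a prime $y>\max(P\cup\{15\})$. Then $\langle P\cup\{y\}\rangle$ is cofinite, is contained in $S$ and is consistent with $T$. It differs from $S$, since $P\cup\{y\}$ omits an atom of $S$. This contradiction gives $|T|\ge7$.

The final statement follows by combining the upper bound with [4, Theorem 14]. ∎

By [4, Corollary 9], a member of $\mathrm{LINSET}_4$ that has at most three atoms and is not cofinite has no finite teaching set. For the members with four atoms we obtain the teaching dimension up to an additive constant.

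**Corollary 11.** *Let $L\in\mathrm{LINSET}_4$ have four atoms, and suppose that their greatest common divisor $d$ has $\nu$ distinct prime factors. Then*
$$\nu\le\mathrm{TD}(L,\mathrm{LINSET}_4)\le\nu+474 .$$

**Proof.** For each prime $p\mid d$, choose an atom $a$ with $p\nmid a/d$, and replace it by $a/p$. The resulting linear set $L_p$ satisfies $L\subsetneq L_p\subseteq(d/p)\mathbb Z$ and $L_p\cap d\mathbb Z=L$. The sets $L_p\setminus L$ are therefore pairwise disjoint. A teaching set must meet each of them.

For the upper bound, write $L=dS$ and multiply the sample $T$ of Theorem 10 by $d$. For each prime $p\mid d$, add the negative example $(pM+1)d/p$, where $M$ is large.

If another member $L'$ of $\mathrm{LINSET}_4$ is consistent with this sample, then some atom of $L$ equals $g+g'$ with nonzero $g,g'\in L'$. Applying $(*)$ to $\{z:dz\in L'\}$ shows that $d\nmid g$. Hence $\gcd(d,g)$ divides $d/p$ for some prime $p\mid d$, and the monoid generated by $L$ and $g$ contains all large multiples of $d/p$. Only finitely many $g$ are possible. For sufficiently large $M$, every such $L'$ therefore contains one of the added negative examples. ∎

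## 4 Linear Subsets of $\mathbb N_0^m$ With a Fixed Cone

Let $K$ be a cone spanned by finitely many vectors of $\mathbb N_0^m$, with $\rho\ge2$ extreme rays. For $k\ge\rho$, put
$$\mathrm{LINSET}_k(K)=\{\langle P\rangle:\ P\subset\mathbb N_0^m,\ |P|\le k,\ P\text{ spans the cone }K\}.$$

For $S$ in this class, let $B(S)$ consist of the shortest nonzero element of $S$ on each extreme ray. These $\rho$ elements are atoms. Define the Apéry set (cf. [10]) and the divisor sets by
$$\mathrm{Ap}(S)=\{w\in S:\ w-b\notin S\text{ for all }b\in B(S)\},\qquad D_S(w)=\{z\in S:\ w-z\in S\}.$$
Every atom outside $B(S)$ lies in $\mathrm{Ap}(S)$. If $w\in\mathrm{Ap}(S)$, then $D_S(w)\subseteq\mathrm{Ap}(S)$.

The size of $\mathrm{Ap}(S)$ is bounded in terms of $B=B(S)$ and $k$. Indeed, by Carathéodory's theorem and Cramer's rule, there is a positive integer $N_B$ with $N_Bz\in\langle B\rangle$ for all $z\in K\cap\mathbb Z^m$. When $w\in\mathrm{Ap}(S)$ is written as a sum of atoms, no member of $B$ occurs, and every other atom occurs fewer than $N_B$ times. Hence
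$$|\mathrm{Ap}(S)|\le N_B^{\,k-\rho}. \tag{4}$$

A *ladder* of $S$ is a possibly empty sequence $w_1,\dots,w_r$ in $\mathrm{Ap}(S)$ such that each $D_S(w_j)$ contains an atom lying in no earlier $D_S(w_i)$. Necessarily $r\le k-\rho$. The *profile* of the ladder is $(|D_S(w_1)|,\dots,|D_S(w_r)|)$, padded with zeros to length $k-\rho$. Let $\Phi(S)$ be the lexicographically largest profile.

**Lemma 12.** *Let $S\subsetneq S'$ be members of $\mathrm{LINSET}_k(K)$ with $B(S)=B(S')$. If a ladder of $S$ with profile $\Phi(S)$ lies in $\mathrm{Ap}(S')$, then $\Phi(S')$ is lexicographically larger than $\Phi(S)$.*

**Proof.** Let the ladder be $w_1,\dots,w_r$, and write $D_j=D_S(w_j)\subseteq D'_j=D_{S'}(w_j)$.

We first show that if $D_i=D'_i$ for all $i<j$, then $w_1,\dots,w_j$ is a ladder of $S'$. For $h\le j$, take an atom $a$ of $S$ in $D_h\setminus\bigcup_{i<h}D_i$, and write it as a sum of atoms of $S'$. All summands lie in $D'_h$. If they all lay in $\bigcup_{i<h}D'_i=\bigcup_{i<h}D_i$, they would belong to $S$. The sum would then consist of $a$ alone, contrary to the choice of $a$. So $D'_h$ contains a new atom of $S'$.

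If some $D_j\ne D'_j$, take the least such $j$. Then $w_1,\dots,w_j$ is a ladder of $S'$ with a larger profile. Otherwise $w_1,\dots,w_r$ is a ladder of $S'$ whose divisor sets all lie in $S$. Appending an atom of $S'$ outside $S$ gives a larger profile. ∎

**Theorem 13.** (I) $\mathrm{RTD}(\mathrm{LINSET}_k(K))\le(\rho+1)(k-\rho)+\rho$.

(II) *If the extreme rays of $K$ are linearly independent, then* $\mathrm{RTD}(\mathrm{LINSET}_k(K))\ge(\rho+1)(k-\rho)$.

**Proof.** *Assertion (I).* Put $\beta(S)=\sum_{b\in B(S)}\|b\|_1$. Form one layer for each value of the pair $(\beta(S),\Phi(S))$. Order the layers by increasing $\beta$, and for equal $\beta$ by decreasing $\Phi$. Each value of $\beta$ permits finitely many sets $B(S)$, and hence finitely many profiles by (4). The layers therefore form a teaching sequence.

To teach $S$, choose a ladder $w_1,\dots,w_r$ with profile $\Phi(S)$. Present the atoms as positive examples. As negative examples, present those vectors $w_j-b$, $b\in B(S)$, that lie in $\mathbb N_0^m$. This takes at most $k+\rho(k-\rho)=(\rho+1)(k-\rho)+\rho$ examples.

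Any other consistent $S'$ properly contains $S$. Either $\beta(S')<\beta(S)$, or $B(S')=B(S)$. In the latter case the negative examples put the ladder in $\mathrm{Ap}(S')$, and Lemma 12 applies. In both cases $S'$ lies in an earlier layer.

*Assertion (II).* We may assume $r=k-\rho\ge1$. Choose nonzero integer vectors $u_1,\dots,u_\rho$ on the extreme rays. Put $b_l=(r+1)u_l$ and $H=\langle b_1,\dots,b_\rho\rangle$.

Suppose that a teaching sequence has order less than $(\rho+1)r$. Let $H$ lie in layer $n$, and let $T$ be its finite teaching set there. For an integer $N\ge3n$ and $v\in\{-n,\dots,n\}^{r\times\rho}$, define
$$z_i(v)=iu_1+\sum_{l}(N+v_{il})b_l\quad(i\in[r]),\qquad S(v)=H\cup\bigcup_{i\in[r]}\bigl(z_i(v)+H\bigr).$$
The $r+1$ parts lie in distinct cosets of the group generated by $H$. Their union is closed under addition, because $(r+1)u_1=b_1$ and $2(N-n)\ge N+n$. So $S(v)\in\mathrm{LINSET}_k(K)$. Take $N$ so large that $S(0)\setminus H$ contains no example of $T$. Then $S(0)$ is consistent with $T$, so it lies in a layer of index less than $n$.

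We now show by induction on $j\le n$ that $S(v)$ has layer index at least $j$ whenever $\|v\|_\infty\le n-j$. The case $j=0$ is trivial.

For $j\ge1$, consider the $(\rho+1)r$ neighbours of $v$ obtained by lowering one entry $v_{il}$ by $1$, or by raising one entry $v_{i1}$ by $1$. Write the points of the $i$th coset as $z_i(v)+\sum_l y_lb_l$ with $y\in\mathbb Z^\rho$.

- Lowering $v_{il}$ adds the points with $y_l=-1$ and all other coordinates nonnegative.
- Raising $v_{i1}$ removes the points with $y\ge0$ and $y_1=0$.

These $(\rho+1)r$ sets are pairwise disjoint, so the teaching set of $S(v)$ misses one of them. The corresponding neighbour is consistent with that teaching set, and so lies in an earlier layer. By induction its index is at least $j-1$, so $S(v)$ has index at least $j$.

For $j=n$, this puts $S(0)$ in a layer of index at least $n$, a contradiction. ∎

**Corollary 14.** *For $k\ge4$, the maximum of $\mathrm{RTD}(\mathrm{LINSET}_k(K))$ over all dimensions and all cones $K$ as above lies between $\lfloor(k+1)^2/4\rfloor$ and $\lfloor k^2/4\rfloor+k$.*

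**Proof.** The upper bound of Theorem 13 equals $k+\rho(k-\rho)$. For the lower bound, take the nonnegative orthant of dimension $\lfloor k/2\rfloor$. ∎

## 5 Conclusion

The cofinite linear sets with at most $k$ periods have teaching sets of bounded size exactly when $k\le4$. This threshold is one higher than the threshold for having boundedly many pseudo-Frobenius numbers. The reason is that a proper superset with at most four periods must split one of the target's four atoms, and boundedly many examples prevent this. Table 1 collects the bounds.

The exact value of $\mathrm{TD}(\text{CF–LINSET}_4)$ remains open. Most of our upper bound comes from part (d) in the proof of Theorem 9, which is the natural place to seek a reduction. It also remains to close the additive gap of $\rho$ in Theorem 13.

| Class | Parameter | Value | Reference |
|---|---|---|---|
| $\text{CF–LINSET}_k$, $k=1,2,3$ | TD | $0,\ 3,\ 5$ | [4] |
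| $\text{CF–LINSET}_4$ | TD | between $7$ and $474$ | Theorem 10 |
| $\text{CF–LINSET}_k$, $k\ge5$ | TD | $\infty$ | [4] |
| $\mathrm{LINSET}_k(K)$, $\rho$ extreme rays | RTD | at most $(\rho+1)(k-\rho)+\rho$ | Theorem 13(I) |
| $\mathrm{LINSET}_k(K)$, $\rho$ independent extreme rays | RTD | at least $(\rho+1)(k-\rho)$ | Theorem 13(II) |

**Table 1.** Earlier and new bounds.

## References

1. K. Chomicz. The type and cardinality of minimal presentations of numerical semigroups with embedding dimension four. arXiv:2609.04000, 2026.
2. R. Fröberg, C. Gottlieb and R. Häggkvist. On numerical semigroups. *Semigroup Forum*, 35: 63–83, 1987.
3. Z. Gao, C. Ries, H. U. Simon and S. Zilles. Preference-based teaching. *Journal of Machine Learning Research*, 18: 1–32, 2017.
4. Z. Gao, H. U. Simon and S. Zilles. On the teaching complexity of linear sets. In: *Algorithmic Learning Theory (ALT)*, 2015. Statement numbers refer to this conference version.
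5. S. A. Goldman and M. J. Kearns. On the complexity of teaching. *Journal of Computer and System Sciences*, 50(1): 20–31, 1995.
6. R. Kannan. Lattice translates of a polytope and the Frobenius problem. *Combinatorica*, 12(2): 161–177, 1992.
7. A. Moscariello. On the type of an almost Gorenstein monomial curve. *Journal of Algebra*, 456: 266–277, 2016.
8. R. J. Parikh. On context-free languages. *Journal of the ACM*, 13(4): 570–581, 1966.
9. I. Peeva and B. Sturmfels. Syzygies of codimension 2 lattice ideals. *Mathematische Zeitschrift*, 229: 163–194, 1998.
10. J. C. Rosales and P. A. García-Sánchez. *Numerical Semigroups.* Springer, 2009.
11. H. E. Scarf. Production sets with indivisibilities, Part II: The case of two activities. *Econometrica*, 49(2): 395–423, 1981.
12. H. E. Scarf. Integral polyhedra in three space. *Mathematics of Operations Research*, 10(3): 403–438, 1985.
13. A. Shinohara and S. Miyano. Teachability in computational learning. *New Generation Computing*, 8(4): 337–347, 1991.
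14. S. Zilles, S. Lange, R. Holte and M. Zinkevich. Models of cooperative teaching and learning. *Journal of Machine Learning Research*, 12: 349–384, 2011.
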